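# SIMULATORS CANNOT SUBTRACT: THE DIMENSION-FREE COST OF UNSEEN-TIME CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Source holding times identify a controlled Markov process on the group they generate, but a simulator runs only along the semigroup. We determine what the missing subtractions cost when every run begins at the deployment state, only its endpoint is seen, and the query budget may not depend on the number of states. Regret $\varepsilon$ is attainable with $O(\varepsilon^{-2})$ queries exactly when the target time $\tau$ lies in the semigroup. Otherwise, for a source lattice $h\mathbb Z$ and rate bound $\Lambda<\pi/h$, the cost is of exact order $(\varepsilon^{-1}\log^{\gamma-\tau/h-1/2}(1/\varepsilon))^{2/\omega}$. Here $\omega$ is a harmonic measure determined by $\Lambda h$, and $\gamma$ counts the gaps of the semigroup. The exponent exceeds two at every positive rate and diverges like $\exp(\pi^{5/2}/\sqrt{2(\pi-\Lambda h)})$. For $\Lambda h\ge\pi$ no budget suffices, even for exactly identified targets. Incommensurate clocks restore the exponent two. Badly approximable clocks of rank $d$ leave an overhead $\exp(\Theta(\log^{d/(2d-1)}(1/\varepsilon)))$.

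## 1 INTRODUCTION

Anonymous (2027) studies control at a duration $\tau$ that cannot be queried, using endpoint observations at a finite set $D$ of source durations. That paper shows that the source kernels determine $e^{tQ}$ throughout the closed group generated by $D$. For $D=\{2,3\}$, for example, $e^{Q}=e^{3Q}(e^{2Q})^{-1}$.

The two factors have different costs. The first can be sampled by running the system. The second calls for estimating and inverting a transition matrix, which is not feasible for a large system. The times that can actually be run form the semigroup

$$\mathcal S:=\Big\{\sum_{\Delta\in D} n_\Delta\Delta:\ n_\Delta\in\mathbb Z_{\ge0}\Big\}.$$

We therefore ask:

> How many forward runs does it take to choose the right action at a time outside $\mathcal S$, if the budget must work for state spaces of every size?

**Contributions.** (i) *Semigroup law.* The parametric rate holds exactly on $\mathcal S$. A target identified by the group law can have infinite dimension-free cost.

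(ii) *Exact lattice cost.* For commensurate clocks we find the cost up to constant factors. Its exponent is given by a harmonic measure and is the same for all targets outside $\mathcal S$. The target and the gaps of $\mathcal S$ determine the logarithmic factor.

(iii) *Rank law.* For incommensurate clocks the exponent is two at every rate. The smallest possible overhead is determined by the rank of the source group.

**What does the target cost?** Let $L=\log(1/\varepsilon)$, and let $d$ be the rank of the group generated by $D$. If $d=1$, write that group as $h\mathbb Z$. The last three rows assume $\tau\notin\mathcal S$.

| Regime | Queries for regret $\varepsilon$ |
|---|---|
| $\tau\in\mathcal S$ | $\Theta(\varepsilon^{-2})$ |
| $d\ge2$, badly approximable | $\varepsilon^{-2}\exp(\Theta(L^{d/(2d-1)}))$ |
| $d=1$, $\Lambda h<\pi$ | $\Theta\big((\varepsilon^{-1}L^{\gamma-\tau/h-1/2})^{2/\omega(\Lambda h)}\big)$ |
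| $d=1$, $\Lambda h\ge\pi$ | $\infty$ |

**Scope.** We treat a one-step decision from a fixed start state. The generative model of Anonymous (2027) also permits resets to arbitrary states. Our upper bounds carry over to it with a factor $O(L)$, but our lower bounds do not in general. Section 5 describes what changes under stronger access.

## 2 Model and the Source-Time Semigroup

Fix a finite nonempty $D\subset(0,\infty)$, a rate bound $\Lambda>0$, and a target $\tau>0$. An instance has a known finite state set $\mathcal X$, start state $x_0$, and terminal reward $g:\mathcal X\to[0,1]$. Its two actions have unknown generators $Q_0,Q_1$ with exit rates at most $\Lambda$. Put $V_\alpha(t)=(e^{tQ_\alpha}g)(x_0)$.

A *forward query* chooses an action $\alpha$ and a time $t\in\mathcal S$. It returns the full endpoint $Y\sim e^{tQ_\alpha}(x_0,\cdot)$. Let $N^\star(\varepsilon)$ be the least $N$ for which some adaptive randomized $N$-query learner returns $\widehat\alpha$ with

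$$\Pr\big(V_{\widehat\alpha}(\tau)\ge\max_\alpha V_\alpha(\tau)-\varepsilon\big)\ge2/3$$

on every instance of every size. Asymptotics are as $\varepsilon\downarrow0$. Constants $c,C>0$ may depend on $(D,\Lambda,\tau)$.

Let $E_t(z)=e^{\Lambda t(z-1)}$, and let $\|F\|$ be the sum of the absolute Taylor coefficients of $F$. For a bounded real sequence $a$, define

$$f_a(t):=e^{-\Lambda t}\sum_{k\ge0}a_k\frac{(\Lambda t)^k}{k!}.$$

Call $f_a$ *admissible* if $\|a\|_\infty\le1$, $a_0=0$, and $a_k\to0$.

**Lemma 2.1** (Statistical transfer)**.**

*(a) If $\|E_\tau-\sum_{s\in\mathcal S}c_sE_s\|\le\varepsilon/4$ and $\sum|c_s|\le A$, then $N^\star(\varepsilon)\le CA^2\varepsilon^{-2}$.*

*(b) If $f$ is admissible, $|f(\tau)|\ge4\varepsilon$, and $\sup_{\mathcal S}|f|\le\delta$ with $0<\delta\le c$, then $N^\star(\varepsilon)\ge c\delta^{-2}$.*

**Theorem 2.2** (Source-time semigroup law)**.** *$N^\star(\varepsilon)\asymp\varepsilon^{-2}$ if and only if $\tau\in\mathcal S$. Moreover, $N^\star(\varepsilon)=\infty$ for all small $\varepsilon$ if and only if $\tau\notin\mathcal S$, $d=1$, and $\Lambda h\ge\pi$.*

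For $D=\{2,3\}$, $\tau=1$, and $\Lambda=\pi$, the source kernels determine the target kernel. Even so, no budget achieves a fixed small regret on systems of all sizes.

**Proof mechanism.** Uniformization writes each value curve as some $f_a$. Conversely, a layered chain with randomly labeled states realizes an admissible function while hiding its number of jumps. Appendix A proves the lemma and reduces the theorem to Theorems 3.1 and 4.1.

## 3 Harmonic Measure and the Exact Lattice Cost

Assume $d=1$ and put

$$\lambda=\Lambda h,\qquad r=\tau/h,\qquad \gamma=|h\mathbb Z_{\ge0}\setminus\mathcal S|<\infty.$$

Let $\mathbb D$ be the open unit disc. For $0<\lambda<\pi$, define

$$K=\{e^{\lambda(z-1)}:|z|\le1\},\qquad U=\mathbb D\setminus K.$$

The set $K$ contains the spectrum of every skeleton $e^{hQ}$. It touches the unit circle only at $1$, so $U$ is a crescent containing $0$. Let $\omega(\lambda)\in(0,1)$ be the probability that planar Brownian motion from $0$ reaches the unit circle before $K$. Set $\beta(\lambda)=2/\omega(\lambda)$.

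**Theorem 3.1** (Exact lattice cost)**.** *If $\lambda<\pi$ and $\tau\notin\mathcal S$, then*

$$\boxed{N^\star(\varepsilon)\asymp\big(\varepsilon^{-1}L^{\gamma-r-1/2}\big)^{\beta(\lambda)}.}$$

One formula covers both off-lattice targets and lattice targets that need a negative Bézout coefficient. For $D=\{1\}$ and $\tau=1/2$, the cost is $(\varepsilon L)^{-\beta(\Lambda)}$. For $D=\{2,3\}$ and $\tau=1$, it is $(\varepsilon\sqrt L)^{-\beta(\Lambda)}$.

**Proof mechanism.** The learner must approximate $w^r$ on $K$ by powers $w^s$ with $sh\in\mathcal S$. The obstruction is at $w=0$, where there is either a branch point or a forbidden Taylor coefficient. Let $G$ map $U$ conformally onto a strip. We remove the obstruction with the weight $e^{nG}$ and build the matching hard instance from $e^{-nG}$. Each gap contributes a factor $n$, and oscillation on the boundary contributes $\sqrt n$. Appendix B gives the proof.

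**Theorem 3.2** (Size of the exponent)**.** *The function $\beta$ is nondecreasing and satisfies $\beta(\lambda)\ge1+e^{2\lambda}$. For $\lambda<1$, also $\beta(\lambda)\le2/(1-\lambda)$. As $\lambda\uparrow\pi$, with absolute implied constants,*

$$\beta(\lambda)\asymp\exp\Big(\frac{\pi^{5/2}}{\sqrt{2(\pi-\lambda)}}\Big).$$

Thus $\beta=2+2\lambda+2\lambda^2+O(\lambda^3)$ at small rates, while $\beta(1)>8$ and $\beta(2)>55$. Learning becomes very expensive well inside the range $\Lambda h<\pi$ in which the generator is identified. Appendix C gives the proof.

## 4 Incommensurate Clocks and the Rank Law

For $d\ge2$, call $D$ *badly approximable* if some $d$ of its clocks satisfy

$$\Big|\sum_{j=1}^d z_j\Delta_j\Big|\ge c\|z\|_\infty^{1-d}\qquad(z\in\mathbb Z^d\setminus\{0\}).$$

Taking field norms shows that this holds whenever the rational span of $D$ is a real number field.

**Theorem 4.1** (Rank law)**.** *Let $d\ge2$ and $\tau\notin\mathcal S$. For every $\Lambda$,*

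$$\varepsilon^{-2}\exp\big(cL^{d/(2d-1)}\big)\le N^\star(\varepsilon)\le\varepsilon^{-2-o(1)}.$$

*If $D$ is badly approximable, then $\log(\varepsilon^2N^\star(\varepsilon))\asymp L^{d/(2d-1)}$.*

For the target $1/2$, adding the clock $\sqrt2$ to the clock $1$ therefore lowers the cost to $\varepsilon^{-2}\exp(\Theta(L^{2/3}))$. No second clock that leaves the target outside $\mathcal S$ improves the power $2/3$.

**Proof mechanism.** In the variable $y=\sqrt t$, a value curve has effective bandwidth $\sqrt L$. For badly approximable clocks, $\sqrt{\mathcal S}$ resolves this bandwidth beyond $Y\asymp L^{1/(4d-2)}$. Extrapolating back across $[0,Y]$ costs $\exp(O(Y\sqrt L))$. A band-limited function vanishing at all early source times gives the converse. Appendix D proves both directions.

## 5 Observed Paths and Adaptive Resets

For $d=1$, a *path query* returns the whole sequence $X_0,X_h,X_{2h},\dots$ from $x_0$ under a chosen action. For $\log2<\lambda<\pi$, define $\omega_\circ(\lambda)\in(0,1)$ like $\omega(\lambda)$, with $\mathbb D$ replaced by

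$$\mathbb D_\circ=\{w:|w-e^{-\lambda}|<1-e^{-\lambda}\}.$$

**Theorem 5.1** (Paths do not remove the divergence)**.** *If $\log2<\lambda<\pi$ and $\tau\notin h\mathbb Z$, a dimension-free learner needs at least $\varepsilon^{-2/\omega_\circ(\lambda)+o(1)}$ path queries. As $\lambda\uparrow\pi$, $2/\omega_\circ(\lambda)\asymp\beta(\lambda)$.*

**Proposition 5.2** (Generative access)**.** *Suppose queries use durations in $D$ and may start at any state. The upper bounds of Theorems 3.1 and 4.1 then hold with an extra factor $O(L)$. If $\Lambda\min D<\log2$, then $O(\varepsilon^{-2})$ queries suffice for every target.*

So resetting to previously observed endpoints can strictly lower the exponent. Appendix E proves both statements.

## 6 Related Work, Scope, and Conclusion

**Positioning.** Anonymous (2027) supplies the control problem, the group law, and injectivity for $\Lambda h<\pi$. It also gives exact aliases at off-lattice targets, including a four-state example with $\Lambda h=\pi$. The new impossibility in Theorem 2.2 is therefore the one for identified targets. That paper's complexity results concern finite quotients and one parametric family.

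Fuksa et al. (2026) give dimension-dependent guarantees for generator estimation. Ivashkov et al. (2026) show that coarse time resolution obstructs Lindbladian structure learning. Liu et al. (2026) study optimal fractional evolution with coherent unitary queries.

The duality between linear estimators and two-point bounds is due to Donoho & Liu (1991). Polyanskiy et al. (2017) and Polyanskiy & Wu (2021) combine it with complex analysis and find nonparametric exponents, up to logarithms, for population recovery and species problems. Our strategy follows theirs.

The role of harmonic measure in bounded analytic approximation is classical (Walsh, 1946), and the weight $e^{nG}$ is Carleman's device (Aizenberg, 1993). Sharp power laws for analytic continuation appear in Demanet & Townsend (2019) and Grabovsky & Hovsepyan (2020). The threshold $\log2$ is familiar from logarithm series (Israel et al., 2001; Buchmann & Grübel, 2003). To our knowledge, the semigroup law, the constant-factor rate with its gap count, the divergence of the exponent, and the rank law are new.

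**Scope and conclusion.** The source group determines what is identified. For large systems run from a fixed start, the semigroup determines the cost. We have not found the exact exponent for path queries, or for a single clock with adaptive resets and $\log2\le\Lambda h<\pi$. For incommensurate clocks that are not badly approximable, we determine the exponent but not the overhead.

## A Transfer and Semigroup Proofs

*Proof of Lemma 2.1(a).* Taking real parts, assume the $c_s$ are real. The matrix $I+Q/\Lambda$ is stochastic and $e^{tQ}=E_t(I+Q/\Lambda)$. Hence $|V_\alpha(\tau)-\sum c_sV_\alpha(s)|\le\varepsilon/4$.

With probability $|c_s|/A$, query time $s$ and record $A\operatorname{sgn}(c_s)g(Y)$. With the remaining probability record $0$. By Chebyshev's inequality, $O(A^2\varepsilon^{-2})$ repetitions estimate each $V_\alpha(\tau)$ within $\varepsilon/2$ with probability $5/6$. Return the action with the larger estimate. □

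*Proof of Lemma 2.1(b).* Write $f=f_a$. Since $a_k\to0$, we may set $a_k=0$ for $k\ge k_0$ while keeping $|f(\tau)|\ge3\varepsilon$ and $\sup_{\mathcal S}|f|\le2\delta$.

Given a budget $N$, let $B=100N^2$. The states are $x_0$, with reward $1/2$, and the triples $(k,b,j)\in[k_0]\times\{0,1\}\times[B]$, with reward $b$. Give the triples uniformly random labels within each reward class, and regard $x_0$ as level $0$.

Let $Q_0=0$. Under $Q_1^\pm$, a state at level $k-1$ jumps at rate $\Lambda$ to level $k$. It chooses $b=1$ with probability $(1\pm a_k)/2$ and chooses $j$ uniformly. Level $k_0$ is absorbing. Then $V_0=1/2$ and $V_1=(1\pm f)/2$. A successful learner must determine the sign, so its two transcript laws have total variation distance at least $1/3$.

Draw the indices $j$ of the $N$ endpoints in advance, and condition on their being distinct. This changes each law by at most $N^2/B=1/100$. Each endpoint other than $x_0$ now has a uniformly random unused label from its reward class. The labels thus carry no further information.

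What remains of a query at $t>0$ has three outcomes, with probabilities

$$e^{-\Lambda t},\qquad \tfrac12(1-e^{-\Lambda t}\pm f(t)),\qquad \tfrac12(1-e^{-\Lambda t}\mp f(t)).$$

Since $t\ge\min D$, the KL divergence between the signs is at most $C\delta^2$. The chain rule and Pinsker's inequality give $N\delta^2\ge c$. □

*Proof of Theorem 2.2.* The sequence $(0,C\varepsilon,0,\dots)$ gives $N^\star\ge c\varepsilon^{-2}$ for every target. Direct sampling matches this when $\tau\in\mathcal S$.

By Theorems 3.1 and 4.1, it remains to treat $\tau\notin\mathcal S$, $d=1$, and $\Lambda h\ge\pi$. Normalize $h=1$. Put $j=\tau$ if $\tau$ is an integer, and $j=-1$ otherwise. The function

$$f(t)=e^{-\pi t}\frac{\sin\pi(t-j)}{\pi(t-j)}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ijy}e^{(iy-\pi)t}\,dy$$

vanishes on $\mathcal S$ but not at $\tau$. It equals $f_a$ with

$$a_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ijy}\Big(1+\frac{iy-\pi}\Lambda\Big)^kdy.$$

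For $|y|<\pi$ the base has modulus below one, because $\pi^2+y^2<2\pi\Lambda$. So $f$ is admissible. Let $\delta\downarrow0$ in Lemma 2.1(b). □

## B Exact Lattice-Cost Proofs

Normalize $h=1$, so $\Lambda=\lambda<\pi$. The map $w=E_1(z)$ is injective on $|z|<\pi/\lambda$. Thus $\partial K$ is an analytic Jordan curve, and $w^t=E_t(z)$ on $K$ with principal powers. Let $u$ be the harmonic measure of the unit circle in $U$, so $u(0)=\omega$.

For large real $n$, put

$$\varepsilon_n:=n^{\gamma-r-1/2}e^{-\omega n}.$$

We prove

$$N^\star(C\varepsilon_n)\le Ce^{2n},\qquad N^\star(c\varepsilon_n)\ge ce^{2n}.\tag{1}$$

If $\varepsilon_n\asymp\varepsilon$, then $n\asymp L$ and $e^{\omega n}\asymp\varepsilon^{-1}L^{\gamma-r-1/2}$. Hence (1) implies Theorem 3.1.

### B.1 The crescent

Let $G$ map the simply connected domain $U$ conformally onto $\{0<\operatorname{Re}G<1\}$. Require that the two cusps at $1$ go to the two ends and that the unit circle goes to $\operatorname{Re}G=1$. Then $\operatorname{Re}G=u$. By symmetry we may take $G$ real on $U\cap\mathbb R=(-1,e^{-2\lambda})$.

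Reflection extends $G$ across $\partial U\setminus\{1\}$ and to a neighborhood of $[-2,0]$. On that interval $G'<0$, with $G(0)=\omega$ and $G(-1)=1$.

Parametrize the two boundary curves by $w=e^{i\theta}$ and $w=E_1(e^{i\theta})$. On either curve, put $\varphi(\theta)=\operatorname{Im}G(w)$.

**Lemma B.1** (Cusp estimates)**.** *As $\theta\to0$, $\varphi^{(j)}=O(|\theta|^{-2j})$ for each $j\ge1$, and $|\varphi''|\asymp|\theta|^{-3}$.*

*Proof.* Use the coordinate $\xi=(1+w)/(1-w)=x+iy$. The outer curve becomes $\xi=i\cot(\theta/2)$. The inner curve becomes

$$\xi=\coth\frac{\lambda(1-e^{i\theta})}2=\frac{1+i\cot(\theta/2)}\lambda+\frac{\lambda(1-e^{i\theta})}6+O(\theta^3).$$

For large $|y|$, this is a graph $x=1/\lambda+\rho(y)$, where $\rho$ is analytic in $1/y$ and is $O(y^{-2})$.

The bounded harmonic function $v=1-u-\lambda x$ has boundary values $0$ and $-\lambda\rho(y)$. On each end of the domain, comparison with the harmonic function $-\operatorname{Re}\xi^{-2}\asymp y^{-2}$ gives $v=O(y^{-2})$. Boundary Schauder estimates on pieces of unit length give the same bound for every derivative of $v$. Therefore

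$$\frac{dG}{d\xi}=-\lambda+O(|\xi|^{-2}),\qquad \frac{d^jG}{d\xi^j}=O(|\xi|^{-2})\quad(j\ge2).$$

On both curves $\xi(\theta)$ has a simple pole at $0$. The chain rule gives the first claim. It also gives the second, since $|G_\xi\xi''|\asymp|\theta|^{-3}$ and $G_{\xi\xi}(\xi')^2=O(\theta^{-2})$. □

**Lemma B.2** (Oscillatory bound)**.** *For each $j$ there is a real polynomial $\psi$ with $\psi(0)=1$ and $\psi(1)=0$ such that, on either curve and for each fixed smooth periodic $\chi$,*

$$\Big|\int_{-\pi}^{\pi}e^{ik\theta-in\varphi}\psi(w)\chi\,d\theta\Big|\le Cn^{-1/2}(1+|k|/n)^{-j}\qquad(k\in\mathbb Z,\ n\ge1).$$

*Proof.* By analyticity and Lemma B.1, $\varphi''$ has finitely many zeros. Let $\varrho(\theta)$ be the distance to the set consisting of these zeros and $0$. Then $|\varphi''|\ge c\varrho^p$ on both curves for some integer $p\ge1$. Choose $\psi$ vanishing to order $p+2j+2$ at the corresponding points of both curves.

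By integration by parts, multiplying the integral by $(k/n)^l$ replaces its amplitude by

$$\chi_l=(\varphi'+in^{-1}\partial_\theta)^l(\psi\chi).$$

For $l\le j$, Lemma B.1 gives $|\chi_l|+|\chi_l'|\le C\varrho^p$, uniformly in $n$.

We use van der Corput's estimate (Stein, 1993, Ch. VIII, §1.2). If a real phase satisfies $|\Phi''|\ge M$ on an interval, then

$$\Big|\int e^{i\Phi}\chi_l\Big|\le CM^{-1/2}\Big(\sup|\chi_l|+\int|\chi_l'|\Big).$$

The boundedly many intervals with $\varrho\asymp2^{-\nu}$ therefore contribute $O(n^{-1/2}2^{-\nu p/2})$. Sum over $\nu$, and combine the cases $l=0$ and $l=j$. □

Fix a small $\eta>0$. Let $\mathcal H$ be the counterclockwise polygonal loop

$$-2\ \to\ -1-i\eta\ \to\ 1/n\ \to\ -1+i\eta\ \to\ -2.$$

For $x\in[0,2]$ we have $G(-x)\ge\omega+cx$. Each point of $\mathcal H$ lies within $\eta x+1/n$ of some such $-x$. Hence

$$|e^{-n(G(w)-\omega)}|\le Ce^{-cn|w|}\qquad(w\in\mathcal H\cup[-2,0]).\tag{2}$$

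All integrands below are continuous at the cusps, so Cauchy's theorem applies on $U$.

### B.2 Upper bound

*Removing the branch point.* Define

$$W(w)=(1-w)^4e^{n(G(w)-\omega)},\qquad I(w)=\frac{\sin\pi r}\pi\int_0^2\frac{x^r}{W(-x)}\frac{dx}{x+w},\qquad p_0=w^r+WI.$$

By (2), $I$ and its derivatives are $O(n^{-r-1})$ at fixed positive distance from $[-2,0]$. For $w$ inside $\mathcal H$, collapsing the loop onto the slit gives

$$\frac{p_0(w)}{W(w)}=\frac1{2\pi i}\int_{\mathcal H}\frac{v^r}{W(v)}\frac{dv}{v-w}.\tag{3}$$

Thus $p_0$ extends holomorphically across $(-2,0]$.

By (2) and (3), $p_0/W$ and its derivatives are $O(n^{-r-1})$ on $|w+1|\le\eta/2$. Likewise $p_0=O(n^{-r})$ on $|w|\le\eta/(4n)$. For each fixed $s$, its Taylor coefficient $[w^s]p_0$ is therefore $O(n^{s-r})$.

*Removing the gaps.* We seek $b(w)=\sum_{0\le j<\gamma}b_j(nw)^j$ such that $p=p_0+Wb$ has $[w^s]p=0$ at each of the $\gamma$ gaps $s\in\mathbb Z_{\ge0}\setminus\mathcal S$. After row $s$ is divided by $n^s$, the matrix of this linear system satisfies

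$$n^{-s}[w^s]\big(W(w)(nw)^j\big)\longrightarrow G'(0)^{s-j}\,\frac{s(s-1)\cdots(s-j+1)}{s!}.$$

Up to nonzero row and column factors, the limit is a Vandermonde matrix in the falling-factorial basis. It is invertible, so a solution exists with $b_j=O(n^{-r})$.

Put $H=p-w^r=W(I+b)$. The preceding bounds and Lemma B.1 give, for $l=0,1,2$,

$$|\partial_\theta^lH|\le Cn^{l-1/2}\varepsilon_n\ \text{ on }\partial K,\qquad |\partial_\theta^lp|\le Cn^{l-1/2}\varepsilon_ne^n\ \text{ on }\partial\mathbb D.$$

A periodic function with $|F|\le M$ and $|F'|\le nM$ satisfies $\sum|\widehat F(k)|\le C\sqrt n\,M$. To see this, split the sum at $|k|=n$ and use Cauchy–Schwarz and Parseval. Writing $c_s$ for the Fourier coefficients of $p$ on $\partial\mathbb D$, we obtain

$$\sum_k|\widehat H(k)|\le C\varepsilon_n,\qquad \sum_s|c_s|\le C\varepsilon_ne^n,\qquad \sum_s|sc_s|\le Cn\varepsilon_ne^n.\tag{4}$$

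*Approximation error.* Let $w=E_1(z)$ with $|z|<1$. Moving the Cauchy integral of $p$ from $\partial\mathbb D$ to $\partial K$ gives

$$\sum_{s\ge0}c_sE_s(z)-E_r(z)=\frac1{2\pi i}\oint_{\partial K}\frac{H(v)\,dv}{v-w}=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\lambda H(E_1(\zeta))}{1-e^{\lambda(z-\zeta)}}\,d\zeta.$$

The kernel $\lambda/(1-e^{\lambda(z-\zeta)})$ equals $1/(\zeta-z)$ plus a function holomorphic for $|z-\zeta|<2\pi/\lambda$. Since $2\pi/\lambda>2$, (4) bounds the norm $\|\cdot\|$ of the right side by $C\varepsilon_n$.

For a gap $s$, the residue of $p(v)v^{-s-1}$ at $0$ vanishes, and $v^{r-s-1}$ is holomorphic on $K$. Hence

$$c_s=\frac1{2\pi i}\oint_{\partial K}H(v)v^{-s-1}dv=O(\varepsilon_n).$$

Deleting these finitely many terms leaves $\|E_r-\sum_{s\in\mathcal S}c_sE_s\|\le C\varepsilon_n$. Lemma 2.1(a) with $A=C\varepsilon_ne^n$ proves the first half of (1).

### B.3 Lower bound

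Choose an integer $m\ge1$ exceeding every gap, and let

$$q(t)=\prod_{s\in\mathcal S,\ s<m}(t-s),\qquad \mu=\deg q=m-\gamma.$$

Take $\psi$ from Lemma B.2 with $j=\mu+1$, and define

$$f_0(t)=\frac1{2\pi i}\oint_{\partial K}w^{t-m}\psi(w)e^{-nG(w)}\,dw.\tag{5}$$

*Admissibility.* Expanding $w^t=E_t(z)$ shows that $f_0=f_a$, where $a_k$ is (5) with $w^t$ replaced by $z^k$. These numbers are real by symmetry. Lemma B.2 gives

$$|a_k|\le Cn^{-1/2}(1+k/n)^{-\mu-1}.$$

Multiplying $f_a$ by $t$ replaces $a_k$ by $ka_{k-1}/\lambda$. Since $q(0)=0$, the function $f=c\,n^{1/2-\mu}qf_0$ is admissible for a small constant $c$.

*Source times.* The function $f$ vanishes on $\mathcal S\cap[0,m)$. For an integer $t\ge m$, move (5) to the unit circle, where $|e^{-nG}|=e^{-n}$. Lemma B.2 gives $|f_0(t)|\le Ce^{-n}n^{-1/2}(1+t/n)^{-\mu}$. Thus $\sup_{\mathcal S}|f|\le Ce^{-n}$.

*Target time.* Apply Cauchy's theorem on $U$ slit along $[-1,0]$. The unit circle and the two sides of $[-2,-1]$ contribute $O(e^{-n})$, so

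$$f_0(r)=-\frac1{2\pi i}\int_{\mathcal H}w^{r-m}\psi(w)e^{-nG(w)}dw+O(e^{-n}).$$

Substitute $w=v/n$. Dominated convergence, justified by (2), and Hankel's formula for $1/\Gamma$ give

$$f_0(r)=-e^{-\omega n}\big(n|G'(0)|\big)^{m-r-1}\Big(\frac1{\Gamma(m-r)}+o(1)\Big).\tag{6}$$

Since $r\notin\mathcal S$, the number $m-r$ is not a nonpositive integer. So the leading term is nonzero, and $|f(r)|\asymp\varepsilon_n$. Lemma 2.1(b) proves the second half of (1), which completes the proof of Theorem 3.1. □

## C Harmonic-Measure Estimates

*Proof of Theorem 3.2.* The discs $|\zeta+\lambda|\le\lambda$ increase with $\lambda$, and so do their exponential images $K=K_\lambda$. This gives monotonicity.

*Explicit bounds.* On $\partial K\setminus\{1\}$, write $w=e^{-x-iy}$ with $x^2+y^2=2\lambda x$. The partial-fraction expansion of $\coth$ gives

$$\operatorname{Re}\xi=\sum_{k\in\mathbb Z}\frac{2x}{x^2+(y+2\pi k)^2}\ge\frac1\lambda.$$

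The region $\operatorname{Re}\xi>\coth\lambda$ is the disc with diameter $(e^{-2\lambda},1)$. Its points are $e^{-\lambda}(1+v)/(1-v)$ with $|v|<\tanh(\lambda/2)$. They lie in $K$, because $|\log\frac{1+v}{1-v}|\le2\operatorname{artanh}|v|<\lambda$.

So $\operatorname{Re}\xi$ is bounded and harmonic on $U$. It equals $1$ at $0$, vanishes on the outer boundary, and lies in $[1/\lambda,\coth\lambda]$ on the inner boundary. Hence $\tanh\lambda\le1-\omega\le\lambda$, which gives both bounds on $\beta$.

*The neck.* For $\lambda$ near $\pi$, define $\mu>0$ by $\cosh\mu=\pi/\lambda$. Introduce bipolar coordinates

$$w=-e^{\zeta-\lambda},\qquad \zeta=i\lambda\sinh\mu\,\coth\frac{\rho+i\sigma}2,\qquad |\rho|<\mu,\quad 10\mu<\sigma<2\pi-10\mu.$$

The sides $\rho=\pm\mu$ lie on the circles $|\zeta\mp i\pi|=\lambda$, and $|\zeta|\le\pi/5+o(1)$ throughout. This rectangle therefore maps conformally onto a neck of $U$ whose long sides lie on $\partial K$. Each cross-cut $\sigma=\text{const}$ separates the outer circle from $0$ and from the part of the neck with larger $\sigma$.

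Let $M$ be the maximum of $u$ on $\sigma=2\pi-20\mu$. By the maximum principle, $\omega\le M$, and $u\le M$ on $\sigma=2\pi-10\mu$. In the rectangle, a short side at distance $x$ has harmonic measure at most $(4/\pi)e^{-\pi x/(2\mu)}$. Thus $M\le M/2+Ce^{-\pi^2/\mu}$, and $\omega\le Ce^{-\pi^2/\mu}$.

For the converse, note that $K_\lambda\subset K_\pi$ and that $K_\pi$ meets $[-1,0]$ only at $-e^{-\pi}$. The centers of the cross-cuts $\sigma=10\mu$ and $\sigma=2\pi-20\mu$ tend to $-e^{-4\pi/5}$ and $-e^{-11\pi/10}$. Comparison with $\mathbb D\setminus K_\pi$ gives $u\ge c$ on a fixed middle fraction of the first cross-cut. Separation of variables in the rectangle then gives $u\ge ce^{-\pi^2/\mu}$ at the center of the second. A Harnack chain of bounded length along the real axis carries this bound to $0$.

Thus $\omega\asymp e^{-\pi^2/\mu}$. Finally, $\pi^2/\mu=\pi^{5/2}/\sqrt{2(\pi-\lambda)}+o(1)$. □

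## D Rank-Law Proofs

### D.1 Upper bound

**Lemma D.1** (Sampling in square-root time)**.** *Let $L\ge1$, $\sigma=(1+2\Lambda)\sqrt L$, $Y\ge1$, and $k=\lceil12\sigma Y\rceil$. Suppose $k\le L$, and suppose every closed interval of length $1/(26\sigma)$ in $[Y,\infty)$ meets $\sqrt{\mathcal S}$. Then, for every bounded real $a$,*

$$|f_a(\tau)|\le\varepsilon\|a\|_\infty+2(8e)^k\sup_{\mathcal S}|f_a|.\tag{7}$$

*Proof.* Normalize $\|a\|_\infty=1$. Put $F(y)=f_a(y^2)$ and $M=\sup_{\mathbb R}|F|$. We may assume $M\ge\varepsilon$.

The series for $f_a$ gives $|F(x+iv)|\le e^{2\Lambda v^2}$. By the three-lines theorem, $|F(x+iv)|\le Me^{\sigma|v|}$ for $|v|\le\sqrt L$. Cauchy's estimate with radius $k/\sigma\le\sqrt L$ then gives

$$|F^{(k)}(x)|/k!\le M(e\sigma/k)^k\qquad(x\in\mathbb R).$$

Fix $x\ge0$. Since $Y/(2k)\ge1/(26\sigma)$, we can choose

$$y_j\in\sqrt{\mathcal S}\cap\big[x+Y+(j-1)Y/k,\ x+Y+(j-\tfrac12)Y/k\big],\qquad1\le j\le k.$$

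Then $|x-y_j|\le2Y$ and $|y_j-y_l|\ge|j-l|Y/(2k)$. The absolute values of the Lagrange basis polynomials at $x$ sum to at most

$$\sum_{j=1}^k\frac{(4k)^{k-1}}{(j-1)!\,(k-j)!}\le(8e)^k.$$

The interpolation remainder is at most $M(2e\sigma Y/k)^k\le M/2$. Since $F$ is even, taking the supremum over $x\ge0$ gives $M\le(8e)^k\sup_{\mathcal S}|f_a|+M/2$. □

Let $A=2(8e)^k$. The right side of (7) is the support function of the convex set

$$\Big\{\sum_{s\in\mathcal S}c_sE_s+R:\ \sum|c_s|\le A,\ \|R\|\le\varepsilon\Big\}\subset\ell^1.$$

By Hahn–Banach, $E_\tau$ lies in its closure. Lemma 2.1(a) gives

$$N^\star(8\varepsilon)\le\varepsilon^{-2}e^{O(k)}.\tag{8}$$

Let $\kappa(T)$ be the supremum of the lengths of intervals in $[T,\infty)$ that miss $\mathcal S$. The density hypothesis of Lemma D.1 holds if $\kappa(Y^2)<Y/(13\sigma)$.

If $d\ge2$, two clocks have irrational ratio, so $\kappa(T)\to0$. For any fixed small $\rho>0$ and large $L$, we may then take $Y=\rho\sigma$. This gives $k=O(\rho L)$. Hence $N^\star(\varepsilon)\le\varepsilon^{-2-o(1)}$.

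For badly approximable clocks we use transference (Cassels, 1957, Ch. V, Theorem VI) in the following form. Suppose a real linear form $\ell$ in $p$ variables satisfies $\|\ell(z)\|_{\mathbb Z}\ge c\|z\|_\infty^{-p}$ for all nonzero integer $z$. Then every real $x$ and $X\ge1$ admit an integer $z$ with

$$\|z\|_\infty\le CX,\qquad \|\ell(z)-x\|_{\mathbb Z}\le CX^{-p}.$$

Apply this to $\ell(z)=\sum_{j=2}^dz_j\Delta_j/\Delta_1$. After translating $z$, every $t$ is within $CX^{1-d}$ of some integer combination $\sum_{j=1}^dz_j\Delta_j$ with $0\le z_j\le CX$ for $j\ge2$. Taking $X$ to be a small multiple of a large $t$ forces $z_1\ge0$. Thus $\kappa(T)\le CT^{1-d}$.

We may therefore take $Y=C\sigma^{1/(2d-1)}$. This gives $k=O(L^{d/(2d-1)})$ in (8).

### D.2 Lower bound

An element of $\mathcal S\cap(0,x]$ has coordinates $O(x)$ in a basis of the source group. Hence $|\mathcal S\cap(0,x]|\le Cx^d$ for all $x>0$. For large $T$, partial summation over $s\in\mathcal S\cap(0,T]$ gives

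$$\sum_s\log(T/s)\le CT^d,\qquad \sum_s1/s\le CT^{d-1}.$$

Let $B(t)=t\prod_s(1-t/s)$, with $s$ in the same range. Take $k=\lceil C_1T^d\rceil$ with $C_1$ large. The two sums, together with $\tau\notin\mathcal S$, give

$$|B(t)|\le e^k\max(1,t/T)^k\quad(t\ge0),\qquad |B(\tau)|\ge e^{-CT^{d-1}}.$$

With $\operatorname{sinc}x=(\sin x)/x$, define

$$f(t)=B(t)\operatorname{sinc}^{4k}\!\big(e\sqrt{t/T}\big).$$

This function vanishes on $\mathcal S\cap[0,T]$ and satisfies $|f(t)|\le e^{-3k}(T/t)^k$ for $t\ge T$. The sinc factor at $\tau$ is $e^{-O(k/T)}$. For large $T$, therefore,

$$|f(\tau)|\ge e^{-k},\qquad \sup_{\mathcal S}|f|\le e^{-3k},\qquad \int_0^\infty|f|\le2Te^k.\tag{9}$$

For $y\in\mathbb R^2$, $\operatorname{sinc}|y|$ is the characteristic function of the planar projection of the uniform law on the unit sphere. So the Fourier transform of $y\mapsto f(|y|^2)$ is supported in the disc of radius $R=4ek/\sqrt T$. Radial Fourier inversion and (9) give

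$$f(t)=\int_0^RJ_0(\rho\sqrt t)\,\nu(\rho)\,d\rho,\qquad \int_0^R|\nu|\le CR^2Te^k.$$

We use three properties of the Laguerre polynomials for $x>0$ (Szegő, 1975, (5.1.16), (7.21.3), and Theorem 8.22.1):

$$J_0(2\sqrt{xv})=e^{-v}\sum_j\mathrm{Lag}_j(x)\frac{v^j}{j!},\qquad |\mathrm{Lag}_j(x)|\le e^{x/2},\qquad \lim_{j\to\infty}\mathrm{Lag}_j(x)=0.$$

Take $v=\Lambda t$ and $x=\rho^2/(4\Lambda)$. Then $f=f_a$ with $a_0=f(0)=0$, $a_j\to0$, and

$$\|a\|_\infty\le e^{R^2/(8\Lambda)}\int|\nu|\le e^{CT^{2d-1}}.$$

Choose $T=cL^{1/(2d-1)}$ with $c$ small. By (9), the function $4\varepsilon f/f(\tau)$ is admissible and is bounded by $4\varepsilon e^{-2k}$ on $\mathcal S$. Lemma 2.1(b) gives $N^\star(\varepsilon)\ge c\varepsilon^{-2}e^{4k}$, with $k\asymp L^{d/(2d-1)}$. This proves Theorem 4.1. □

## E Path and Reset Proofs

### E.1 Proof of Theorem 5.1

Normalize $h=1$ and let $\phi(w)=(w-e^{-\lambda})/(1-e^{-\lambda})$. Then $\phi(E_1(z))$ is the generating function of a Poisson$(\lambda)$ variable conditioned to be positive. In particular, $K\setminus\{1\}\subset\mathbb D_\circ$. Let $T_j$ be the sum of $j$ independent such variables.

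In the coordinate $\xi$, the disc $\mathbb D_\circ$ is the half-plane $x>x_\circ:=1/(e^\lambda-1)$, and $x_\circ<1/\lambda$. The arguments of Section B.1 therefore apply to $\mathbb D_\circ\setminus K$ with three changes:

- replace $\lambda x$ by $(x-x_\circ)/(1/\lambda-x_\circ)$;
- parametrize the outer circle by $\phi(w)=e^{i\theta}$;
- scale the slit and the loop $\mathcal H$ by $1-2e^{-\lambda}$.

The neck upper bound of Appendix C is unchanged, and $\omega_\circ\ge\omega$. Hence $\omega_\circ\asymp\omega$ as $\lambda\uparrow\pi$.

Define $f_0=f_a$ by (5) for this crescent, with $m=0$ and with $j=2$ in Lemma B.2. The number $b_j=\mathbb E\,a_{T_j}$ is (5) with $w^t$ replaced by $\phi(w)^j$, so its contour can be moved to the outer circle. Lemma B.2 and (6) give

$$|a_k|\le\frac{Cn^2}{(1+k)^2},\qquad |b_j|\le\frac{Cn^2e^{-n}}{(1+j)^2},\qquad |f_0(r)|\asymp n^{-r-1}e^{-\omega_\circ n}.$$

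Let $Q_0=0$. Under $Q_1^\pm$, all jumps occur at rate $\lambda$. The first jump draws a length $\ell\ge1$ with probability $1/(\ell(\ell+1))$, and a sign $\varsigma\in\{-1,1\}$ with

$$\mathbb E[\varsigma\mid\ell]=\pm cn^{-2}\ell(\ell+1)(a_\ell-a_{\ell-1})\in[-\tfrac12,\tfrac12].$$

It then enters a uniformly chosen one of $B$ disjoint routes of type $(\ell,\varsigma)$. The route ends at jump $\ell$ in one of two absorbing states, with reward $(1+\varsigma)/2$. All other states have reward $1/2$, and the interior states of routes have random labels. Telescoping gives

$$V_1(r)=\tfrac12\pm\tfrac c2n^{-2}(f_0(r)-a_0).$$

Since $a_0=b_0$, the action gap has order $n^{-r-3}e^{-\omega_\circ n}$.

Let $J=\min\{j:T_j\ge\ell\}$ be the number of observed moves. The waiting times between observed moves are independent of $(J,\varsigma)$. As in Appendix A, the labels carry no information, up to a total variation error $N^2/B$. So a path reveals only $(J,\varsigma)$.

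Telescoping again, and using Jensen's inequality,

$$\mathbb E[\varsigma;J=j]=\pm cn^{-2}(b_j-b_{j-1})=O(e^{-n}j^{-2}),$$

$$\Pr(J=j)\ge\mathbb E\frac1{(T_{j-1}+1)(T_{j-1}+2)}\ge cj^{-2}.$$

The KL divergence per path is thus at most $C\sum_je^{-2n}j^{-2}=O(e^{-2n})$.

To make the chain finite, replace $\ell$ by $\min(\ell,\ell_0)$. This changes the value by at most $1/\ell_0$ and each transcript law by at most $N/\ell_0$. Taking $B$ and $\ell_0$ large gives $N\ge ce^{2n}$ at accuracy $\varepsilon\asymp n^{-r-3}e^{-\omega_\circ n}$. □

### E.2 Proof of Proposition 5.2

A forward query of duration $s$ can be simulated by at most $s/\min D$ chained source queries. On a lattice, (4) shows that our estimator has mean duration $O(L)$.

For $d\ge2$, construct the coefficients for the rate bound $\Lambda+1$, and substitute $\Lambda z/(\Lambda+1)$ for $z$. This substitution does not increase $\|\cdot\|$, and it turns $e^{(\Lambda+1)t(z-1)}$ into $e^{-t}E_t(z)$. So the coefficients $c_se^{\tau-s}$ work for $\Lambda$, with error and total weight larger by at most a factor $e^\tau$, and with mean duration $O(1)$. In both cases Markov's inequality converts the expected cost to a fixed budget.

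Now let $\Delta=\min D$, $P=e^{\Delta Q}$, and $q=1-e^{-\Lambda\Delta}<1/2$. Since $\|E_\Delta-1\|=2q<1$,

$$e^{\tau Q}=\sum_{j\ge0}\binom{\tau/\Delta}j(P-I)^j.$$

Choose an integer $m$ with $\rho^2:=4q^2+1/m<1$. At a state $x$, draw $m$ endpoints, and let $\widehat q$ be the fraction that differ from $x$. If $\widehat q=0$, stop with weight zero. Otherwise toss a fair coin. On heads, move to a uniformly chosen differing endpoint with weight $2\widehat q$. On tails, stay at $x$ with weight $-2\widehat q$.

This weighted step has mean kernel $P-I$, and its mean squared weight is at most $\rho^2$. Run $j$ steps from $x_0$ and multiply the weights by the final reward. The result $Z_j$ satisfies

$$\mathbb EZ_j=((P-I)^jg)(x_0),\qquad \mathbb EZ_j^2\le\rho^{2j}.$$

Draw $j$ with probability $(1-\rho)\rho^j$ and output $\binom{\tau/\Delta}jZ_j/((1-\rho)\rho^j)$. This is an unbiased estimate of the target value with bounded variance and bounded expected query count. Averaging $O(\varepsilon^{-2})$ copies for each action proves the claim. □
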